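# The Cost of Uncoordinated Agencies in the Nested Event Tree Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much risk can be added when the capability, intent, vulnerability, and consequence resources of a nested event tree belong to four separate agencies. Each agency has its own resources and budget, and all four minimize the same expected loss. The probabilities in tier $L$ lie in $[l_L,h_L]\subset(0,1)$, with no side constraints. We prove that the worst ratio between equilibrium risk and optimal risk, under the same division of resources, is exactly

$$\prod_L (h_L/l_L)^{(h_L-l_L)/(1+|1-h_L-l_L|)}.$$

For common bounds with $h_L\le 1/6$, this ratio is attained even when any three agencies may act jointly. We then find a sharp threshold for coordination by communication when each agency may hold an arbitrary private polytope of plans. In a tree with $m$ paths, $O(m)$ bits achieve any fixed ratio above the threshold, and any fixed ratio below it requires $2^{\Omega(m)}$ bits. A tier with probabilities at most $1/2$ contributes the exponential of a Chernoff information to the threshold, and a tier with probabilities at least $1/2$ contributes Specht's ratio. The threshold is also exact under the original resource constraints if the capability probabilities are fixed.

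*Key words:* nested event trees; logit models; price of anarchy; team decisions; communication complexity

## 1. Introduction

Lunday et al. (2010) introduced the nested event tree optimization (NETO) model to address a problem of organization. Different agencies degrade an adversary's capabilities, deter attacks, harden targets, and respond to damage, and no single body directs them all. The NETO model describes what such a body should do. It does not say how much is lost without one.

We ask two questions. If every agency uses the correct risk model and responds optimally to the others, how far from optimal can the result be? And how much must the agencies tell each other in order to do better? Because the agencies share one objective, any loss is due solely to a failure of coordination.

Sherali et al. (2008) and Lunday et al. (2010) give centralized global optimization algorithms for logit event trees, and Udell and Boyd (2014) do so for sums of sigmoidal functions. Lou and Vorobeychik (2015) and Abdallah et al. (2020) study security games in which several defenders are responsible for different assets. Our setting is closer to the team theory of Radner (1962), where decisions that are optimal member by member are jointly optimal if the cost is convex and differentiable. That argument covers exponential response curves but fails for logit curves. We know of no earlier bound on the resulting price of anarchy (Koutsoupias and Papadimitriou 1999) for event trees. Our upper bound uses a pointwise inequality, as in the local smoothness method of Roughgarden and Schoppmann (2015).

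Tsitsiklis and Luo (1987) study the communication needed for convex minimization, and Nisan and Segal (2006) prove exponential lower bounds for allocation problems. We use the standard approach of embedding set disjointness by means of a random family. Matching a rounding scheme to a hard instance through duality is in the spirit of Raghavendra (2008).

This paper makes three contributions. First, we obtain the exact price of anarchy for all probability bounds and show that, for rare events with common bounds, partial coordination does not improve it. Second, we obtain the exact worst-case quality of a local minimum of the undivided NETO problem. Third, for arbitrary polytopes of plans, we identify the ratio at which the required communication jumps from at most linear to exponential.

Section 2 defines the model. Equilibria and local minima are treated in §3, and communication in §4. We evaluate the formulas in §5 and discuss their implications in §6.

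## 2. Model Formulation

A *path* $\omega=(i,n,j)$ consists of a capability, a target, and an outcome. Let $m$ be the number of paths, and let $\sigma(u)=1/(1+e^{-u})$. In NETO, the nonnegative allocations $(x,y)$ determine three logits and a log-consequence on each path:

$$
\begin{aligned}
u^M_\omega&=\alpha_i^0-\sum_s\alpha_{si}x^M_{si}, &
u^A_\omega&=\beta_n^{0i}-\sum_s\beta^i_{sn}x^T_{sn},\\
u^O_\omega&=\chi_j^{0in}-\sum_s\chi^{in}_{sj}x^T_{sn}, &
\theta_\omega&=\ln\delta_j^{0in}-\sum_r\delta^{in}_{rj}y_{rj}.
\end{aligned}\tag{1}
$$

The coefficients of $(x,y)$ are nonnegative. The allocations satisfy linear stock and budget constraints, together with bounds on the probabilities $\sigma(u^L_\omega)$. Throughout, we omit the optional side constraints on the probabilities, as in §3.3.1 of Lunday et al. (2010). The objective is to minimize

$$R(u,\theta)=\sum_\omega \sigma(u^M_\omega)\,\sigma(u^A_\omega)\,\sigma(u^O_\omega)\,e^{\theta_\omega}.\tag{2}$$

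**Parameters** (for each tier $L\in\{M,A,O\}$)

- $[l_L,h_L]\subset(0,1)$: an interval containing every feasible probability in tier $L$.
- $[a_L,b_L]$: the corresponding interval of logits, with length $W_L=b_L-a_L$.
- $w_L=\ln(h_L/l_L)$, with total $\bar w=\sum_L w_L$.
- $g_L=(h_L-l_L)/\max\{h_L+l_L,\;2-h_L-l_L\}$.

We drop the subscript when discussing one tier. A tier with $l=h$ is constant and contributes a factor of one to every ratio below, so calculations for a single tier assume $l<h$.

**Divided instances**

- Agency $L$ chooses a *plan* $u^L$ from a nonempty polytope $U_L\subseteq[a_L,b_L]^m$.
- The consequence agency $C$ chooses $\theta$ from a nonempty polytope $\Theta\subset\mathbb R^m$.
- $R^*$ is the minimum of (2) over $U_M\times U_A\times U_O\times\Theta$.
- An *equilibrium* is a joint plan in which each agency's plan globally minimizes (2), given the other three plans.

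We call a divided instance *standard* if it arises from (1) by assigning each resource type and a share of the budget to one agency, with each resource acting only on its owner's factor in (2). Our upper bounds for divided instances hold whether or not they are standard.

## 3. Equilibrium Analysis

### 3.1. The Exact Price of Anarchy

We begin with an inequality for a single tier.

**LEMMA 1.** *Suppose that $l+h\le1$, and let $\kappa=2w/[W(2-l-h)]$. Then, for all $u,v\in[a,b]$,*

$$H(u,v)\equiv\ln\sigma(u)-\ln\sigma(v)+\kappa(1-\sigma(u))(v-u)\le gw.$$

**PROOF.** Since $l+h\le 1$, the midpoint $c=(a+b)/2$ is nonpositive. Hence $\sigma(c+s)+\sigma(c-s)$ is nondecreasing for $s\ge0$, and the average of $\sigma$ over $[a,b]$ is at most $(l+h)/2$. Because $w=\int_a^b(1-\sigma)$, it follows that $\kappa\ge1$.

The function $H$ is convex in $v$, so it suffices to consider $v\in\{a,b\}$. We have

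$$\partial H/\partial u=(1-\sigma(u))\,[\,1-\kappa+\kappa\sigma(u)(u-v)\,].$$

For $v=b$, this derivative is nonpositive, so the maximum is at $u=a$. For $v=a$, the bracket is increasing in $u$, so the maximum is at an endpoint. Finally, $H(a,a)=0$ and

$$H(a,b)=H(b,a)=w(h-l)/(2-l-h)=gw.\qquad\square$$

**PROPOSITION 1.** *Every equilibrium $(u,\theta)$ of a divided instance satisfies*

$$R(u,\theta)\le R^*\prod_L(h_L/l_L)^{g_L}.\tag{3}$$

*For every choice of bounds, equality holds at an equilibrium of a standard instance with eight paths.*

**PROOF.** *Upper bound.* Let $(v,\theta')$ be optimal. Let $\mathbb E$ denote expectation over a path drawn in proportion to its contribution to $R(u,\theta)$, and put $X_L=\ln\sigma(v^L)-\ln\sigma(u^L)$.

Agency $C$ cannot gain by moving toward $\theta'$, so $\mathbb E(\theta'-\theta)\ge0$. By Jensen's inequality,

$$\frac{R^*}{R(u,\theta)}=\mathbb E\exp\Big(\sum_LX_L+\theta'-\theta\Big)\ge\exp\Big(\sum_L\mathbb EX_L\Big).\tag{4}$$

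It remains to prove that $\mathbb EX\ge-gw$ in each tier.

Suppose that $l+h\le1$. The agency cannot gain by moving toward $v$, so $\mathbb E[(1-\sigma(u))(v-u)]\ge0$. Taking expectations in Lemma 1 gives the claim.

Suppose that $l+h\ge1$. The agency cannot gain by switching to $v$, so $\mathbb Ee^X\ge1$. Since $|X|\le w$, convexity gives $e^X\le\cosh w+X(\sinh w)/w$. Therefore

$$\mathbb EX\ge-w\tanh(w/2)=-w(h-l)/(h+l)=-gw.$$

*Construction.* Take one target, one outcome, and eight capabilities, indexed by $\omega=(\omega_M,\omega_A,\omega_O)\in\{\pm1\}^3$. Let $\mu$ be the product distribution under which $\omega_L=+1$ has probability $\lambda_L=(1+g_L)/2$. Thus $\omega_L$ has mean $g_L$, and

$$\frac{\lambda}{1-\lambda}=\min\Big\{\frac{1-l}{1-h},\ \frac hl\Big\}.\tag{5}$$

For $s_L,t\in[0,1]$, define

$$u^L_\omega=\begin{cases}b_L-s_LW_L,&\omega_L=+1,\\ a_L+s_LW_L,&\omega_L=-1,\end{cases}
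\qquad\theta_\omega=\theta^0_\omega+t\,d_\omega,$$

where $d_\omega=\sum_Lw_L(\omega_L-g_L)$. Choose $\theta^0$ so that path $\omega$ contributes $\mu(\omega)$ to the risk when all four parameters are zero.

These plans arise from the following standard instance, in which all stocks and unit costs equal one and the intercepts in tier $L$ equal $b_L$.

- Each agency $L\in\{A,O\}$ has budget one and two resources. One has coefficient $W_L$ on the paths with $\omega_L=+1$, and the other has coefficient $W_L$ on the paths with $\omega_L=-1$. Their other coefficients are zero.
- Agency $C$ has budget one, intercepts $\theta^0_\omega+2\bar w$, and two resources with the nonnegative coefficients $2\bar w$ and $2\bar w-d_\omega$.
- Agency $M$ has budget four and one resource for each value of $(\omega_A,\omega_O)$. That resource can be split between the two capabilities having this value, with coefficient $W_M$.

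Underspending never helps, so we need only consider plans that exhaust the budgets. For the plans displayed above, the risk is $\prod_LF_L(s_L,t)$, where, with $T=e^{sW}$,

$$F(s,t)=\frac{\lambda\,e^{tw(1-g)}}{h+(1-h)T}+\frac{(1-\lambda)\,T\,e^{-tw(1+g)}}{1-l+lT}.\tag{6}$$

Agency $M$ may also choose a different $s$ for each of its four resources. Each pair of capabilities contributes a positive multiple of $F_M(s,t)$, so this freedom does not help.

*Verification.* At $s_M=s_A=s_O=t=0$, the risk is one. Jensen's inequality gives $F(0,t)\ge1$, so agency $C$ cannot improve. For $s>0$, the difference $F(s,0)-1$ has the sign of

$$(1-\lambda)(1-l)\,[h+(1-h)T]-\lambda(1-h)\,[1-l+lT].$$

This expression is affine in $T$. Its values at $T=1$ and $T=e^W$ are

$$(1-\lambda)(1-l)-\lambda(1-h)\qquad\text{and}\qquad(1-l)[(1-\lambda)h/l-\lambda].$$

Both are nonnegative by (5). Hence $F(s,0)\ge1$ on $[0,1]$, and the plan is an equilibrium.

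Since $F(1,1)=e^{-gw}$, setting all four parameters to one gives risk $\prod_Le^{-g_Lw_L}$. Thus (3) holds with equality. $\square$

**REMARK 1.** The ratio does not depend on the size of the tree. It tends to infinity as any $l_L\to0$ with $h_L$ fixed. This is so even when all $h_L\le1/2$, in which case each agency's own problem is convex.

### 3.2. Partial Coordination

One might hope to reduce the loss by letting some agencies revise their plans jointly, each within its own polytope. For rare events, the worst case is unchanged unless all four take part.

**PROPOSITION 2.** *Suppose that the three tiers have the same bounds $[l,h]$, with $h\le1/6$. Then no coalition of three agencies can reduce the risk at the equilibrium constructed in Proposition 1.*

**PROOF.** The coalition $\{M,A,O\}$ cannot improve because $F(s,0)\ge1$. Every other coalition of three leaves one tier at $s=0$. It suffices to prove that

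$$2\ln F(s,t)+\ln F(0,t)\ge0\qquad\forall s,t\in[0,1],\tag{7}$$

because averaging (7) at $s$ and $s'$ gives $F(s,t)F(s',t)F(0,t)\ge1$.

Let $f(v)=v-1+e^{-v}$ for $v\ge0$. Since $f'$ is concave and $f'(0)=0$, we have $f(cv)\ge c^2f(v)$ for $c\in[0,1]$. Consequently, for all $\tau,r\ge0$,

$$2f(|\tau-r|)+f(\tau)\ge\tfrac23f(r).\tag{8}$$

Indeed, this is immediate if $\tau\ge r$. Otherwise, put $c=\tau/r$ and use $2(1-c)^2+c^2\ge2/3$.

Next, let $\psi(\tau)=\ln(\cosh\tau+g\sinh\tau)-g\tau$. Then $\psi(0)=0$ and

$$\psi'(\tau)=\frac{(1-g^2)\tanh\tau}{1+g\tanh\tau}.$$

Using $\tanh|\tau|\ge1-e^{-|\tau|}$, we obtain $\psi(\tau)\ge(1-g)f(|\tau|)$.

Put $v=sW$, $p_+=\sigma(b-v)$, and $p_-=\sigma(a+v)$. Let $\xi=\ln(h/p_+)$ and $\zeta=\ln(p_-/l)$. Equation (6) becomes

$$\ln F(s,t)=\psi(tw-r)-D,\qquad r=\frac{\xi+\zeta}2,\quad D=\lambda\xi-(1-\lambda)\zeta.$$

The derivatives of $\xi$ and $\zeta$ with respect to $v$ are $1-p_+$ and $1-p_-$. Hence both $\xi$ and $\zeta$ lie in $[(1-h)v,v]$. Since $\lambda(1-h)=(1-\lambda)(1-l)$ by (5),

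$$\frac{dD}{dv}=\lambda(h-p_+)+(1-\lambda)(p_--l)\le h(1-e^{-v}).$$

Thus $D\le hf(v)$ and $f(r)\ge(1-h)^2f(v)$. By (8), the left side of (7) is at least

$$\big[\tfrac23(1-g)(1-h)^2-2h\big]f(v).$$

The bracket is positive because $h\le1/6$ and $g\le h/(2-h)\le1/11$. $\square$

### 3.3. Pooled Resources and Local Adjustment

Now consider the undivided NETO problem, in which the budget is pooled and a resource may serve several tiers. A coordinator who makes only small improving transfers can stop at any local minimum. Write

$$\mathrm{KL}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$

**PROPOSITION 3.** *Over undivided NETO instances with the given bounds, the supremum of the ratio between locally minimal and globally minimal risk is*

$$\exp\Big(\sum_L\max\{\mathrm{KL}(h_L\|l_L),\ \mathrm{KL}(l_L\|h_L)\}\Big).$$

**PROOF.** Use the notation of (4), with $(u,\theta)$ a local minimum. The derivative toward a global minimum is nonnegative, so

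$$\mathbb E\Big[\sum_L(1-\sigma(u^L))(v^L-u^L)+\theta'-\theta\Big]\ge0.$$

In each tier, $X=(1-\sigma(u))(v-u)-\mathrm{KL}(\sigma(u)\|\sigma(v))$. Since $\mathrm{KL}$ is jointly convex, its maximum on $[l,h]^2$ is at a corner. Applying Jensen's inequality to the identity in (4) gives the upper bound.

For sharpness, take one path, with $u^L=b_L-W_Lx_L$, $x_L\in[0,1]$, and $\theta=-y$. Impose the budget constraint $y+\sum_Lc_Lx_L\le\sum_Lc_L$. When the budget is exhausted, $\ln R$ equals a constant plus

$$\sum_L[\ln\sigma(b_L-W_Lx_L)+c_Lx_L].$$

If $c$ is slightly above $(1-h)W$, then $x=0$ locally minimizes the summand. Moving to $x=1$ lowers it by $w-c$, which approaches $\mathrm{KL}(h\|l)$. If $c$ is slightly below $(1-l)W$, then $x=1$ is a local minimizer. Moving to $x=0$ lowers the summand by $c-w$, which approaches $\mathrm{KL}(l\|h)$. Choose the larger alternative in each tier. $\square$

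## 4. Coordination by Communication

We return to divided instances. Suppose that $m$ and the bounds are public, while each polytope is known only to its owner. The agencies broadcast bits and then choose their plans. Local computation is unrestricted.

A protocol *has ratio* $\rho$ if its joint plan has risk at most $\rho R^*$ on every instance. A randomized protocol must achieve this with probability at least $2/3$. All implied constants in this section depend only on the bounds and on the tolerance $\epsilon$.

### 4.1. The Threshold Constant

Fix a tier. Let $\pi$ be a finitely supported distribution on $[a,b]$, and let $u_1,u_2,\dots$ be independent draws from $\pi$. For a probability vector $\alpha$ of finite length, define

$$K(\alpha,\pi)=\frac{\mathbb E\,\sigma(\sum_k\alpha_ku_k)}{\exp(\mathbb E\ln\sigma(u_1))},
\qquad
\Lambda_L=\inf_\gamma\ \sup_\pi\ \mathbb E_{\alpha\sim\gamma}K(\alpha,\pi),\tag{9}$$

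where $\gamma$ ranges over finitely supported distributions of such vectors. Log-concavity of $\sigma$ gives $1\le K\le h/l$. We shall show that the threshold is

$$\Lambda=\Lambda_M\Lambda_A\Lambda_O.$$

Let $\hat q$ be the affine function that agrees with $\ln\sigma$ at $a$ and $b$. Substituting $u=\lambda a+(1-\lambda)b$ gives

$$\Gamma_L\equiv\max_{u\in[a,b]}[\ln\sigma(u)-\hat q(u)]
=-\min_{0\le\lambda\le1}\ln\big[l^\lambda h^{1-\lambda}+(1-l)^\lambda(1-h)^{1-\lambda}\big].\tag{10}$$

This is the Chernoff information between Bernoulli distributions with parameters $l$ and $h$. See Nielsen (2011) for such identities in exponential families.

By Proposition 3 of Lunday et al. (2010), the largest gap between $\ln p$ and its chord on $[l,h]$ is

$$E^*(w)=\ln\frac{e^w-1}{w}+\frac w{e^w-1}-1.$$

Its exponential is the ratio of Specht (1960).

**PROPOSITION 4.** *For all bounds, $\ln\Lambda_L\le\min\{\Gamma_L,E^*(w_L)\}$. If $h_L\le1/2$, then $\ln\Lambda_L=\Gamma_L$. If $l_L\ge1/2$, then $\ln\Lambda_L=E^*(w_L)$.*

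**PROOF.** Let $\bar u$ be the mean of $\pi$. Concavity gives $\mathbb E\ln\sigma(u_1)\ge\hat q(\bar u)$. If $\alpha$ has $r$ equal entries, the numerator of $K$ is at most $\sigma(\bar u)+W/\sqrt r$. Letting $r\to\infty$ yields $\Lambda_L\le e^{\Gamma_L}$.

If $\alpha=(1)$ and $p=\sigma(u_1)$, then $\ln K=\ln\mathbb Ep-\mathbb E\ln p\le E^*(w)$. Equality holds for a suitable distribution $\pi_0$ on $\{a,b\}$.

If $h\le1/2$, then $\sigma$ is convex on $[a,b]$. Choose $\pi$ on $\{a,b\}$ with its mean at the maximizer in (10). Then $K(\alpha,\pi)\ge e^{\Gamma_L}$ for every $\alpha$.

If $l\ge1/2$, then $\sigma$ is concave on $[a,b]$, so $K(\alpha,\pi_0)\ge K((1),\pi_0)=e^{E^*(w)}$ for every $\alpha$. $\square$

### 4.2. A Protocol with Linear Communication

Let $Z$ be the sum of the three sets $\operatorname{conv}\{\ln\sigma(u):u\in U_L\}$, where functions act coordinatewise. Define

$$\Psi(z)=\min_{\theta\in\Theta}\ln\sum_\omega e^{z_\omega+\theta_\omega},\qquad\Psi^*=\min_{z\in Z}\Psi(z)\le\ln R^*.$$

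The protocol applies the method of Frank and Wolfe (1956) to this relaxation and then rounds by (9). It uses a step size $\eta\in(0,1)$, a precision $\delta=\eta^2$, and distributions $\gamma_L$ that attain (9) within a factor $1+\eta$.

**Step 0. Initialization.** Each agency $L$ keeps a lottery over its plans, initially concentrated on one plan. Let $z^L$ be the mean of $\ln\sigma(u^L)$ under this lottery, and let $z=\sum_Lz^L$.

**Step 1. Reporting.** Each agency $L$ broadcasts $z^L$ to within $\delta$ in every coordinate. Let $\tilde z$ be the sum of the reports.

**Step 2. Pricing.** Agency $C$ finds a plan $\theta$ attaining $\Psi(\tilde z)$ and computes the probability vector $\mu_\omega\propto e^{\tilde z_\omega+\theta_\omega}$. It broadcasts $\tilde\mu$, obtained by rounding each entry down to a multiple of $\delta/m$.

**Step 3. Updating.** Each agency $L$ finds a plan minimizing $\tilde\mu\cdot\ln\sigma(u^L)$. It gives that plan weight $\eta$ and scales its previous lottery by $1-\eta$. Steps 1–3 are performed $\lceil\eta^{-2}\rceil$ times.

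**Step 4. Rounding.** Each agency $L$ considers drawing $\alpha\sim\gamma_L$, drawing independent plans $u^{(k)}$ from its lottery, and forming $\sum_k\alpha_ku^{(k)}\in U_L$. It broadcasts the log-probabilities of every possible result to within $\delta$. Agency $C$ selects the triple and the plan $\theta$ of least reported risk, and announces the triple.

**PROPOSITION 5.** *For all bounds and every $\epsilon>0$, this deterministic protocol, with $\eta$ sufficiently small, has ratio $(1+\epsilon)\Lambda$ on divided instances and uses $O(m)$ bits.*

**PROOF.** There are $O(1)$ rounds and $O(1)$ candidates in Step 4. Each vector of log-probabilities takes $O(m)$ bits. The entries of $m\tilde\mu/\delta$ are nonnegative integers with sum at most $m/\delta$, so they also take $O(m)$ bits in unary.

Consider one round. Let $(z^*,\theta^*)$ attain $\Psi^*$, and let $\hat z\in Z$ be the sum of the log-probability vectors selected in Step 3. Optimality of $\theta$ gives $\mu\cdot(\theta^*-\theta)\ge0$, so Jensen's inequality yields

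$$\Psi^*\ge\Psi(\tilde z)+\mu\cdot(z^*-\tilde z).$$

We also have $\tilde\mu\cdot(\hat z-z^*)\le0$, $\|\mu-\tilde\mu\|_1\le\delta$, and $\|z-\tilde z\|_\infty\le3\delta$. The diameter of $Z$ in the maximum norm is at most $\bar w$. Therefore

$$\mu\cdot(\hat z-z)\le\Psi^*-\Psi(\tilde z)+\delta(\bar w+3).$$

The function $\Psi$ is 1-Lipschitz in the maximum norm. For the new point $z^+=z+\eta(\hat z-z)$, Hoeffding's lemma gives

$$\Psi(z^+)\le\Psi(\tilde z)+\eta\,\mu\cdot(\hat z-z)+\eta^2\bar w^2/2+3\delta.$$

Combining these inequalities, we obtain

$$\Psi(z^+)-\Psi^*\le(1-\eta)(\Psi(z)-\Psi^*)+\eta^2(6+\bar w+\bar w^2/2).$$

The initial gap is at most $\bar w$, so the final gap is at most

$$\Delta=\bar we^{-1/\eta}+\eta(6+\bar w+\bar w^2/2).$$

By (9), the random plan of Step 4 satisfies $\mathbb E\sigma(u^L_\omega)\le(1+\eta)\Lambda_Le^{z^L_\omega}$ on every path. Let the three agencies draw independently, and let $\theta$ attain $\Psi(z)$. The expected risk is then at most $(1+\eta)^3\Lambda e^\Delta R^*$, so some candidate triple does at least this well. Selecting from rounded reports loses a further factor of at most $e^{6\delta}$. The result follows by taking $\eta$ small. $\square$

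### 4.3. A Matching Lower Bound

We use the following theorem of Kalyanasundaram and Schnitger (1992). If two parties hold subsets $X,Y\subseteq\{1,\dots,Q\}$, any randomized protocol that decides whether $X\cap Y=\emptyset$ with error at most $1/3$ requires $\Omega(Q)$ bits in the worst case. We may assume that both sets are nonempty.

**PROPOSITION 6.** *For all bounds and every $\epsilon\in(0,1)$, any randomized protocol with ratio $(1-\epsilon)\Lambda$ on all divided instances with $m$ paths requires $2^{\Omega(m)}$ bits. On standard instances, the same lower bound holds for ratio $(1-\epsilon)\Lambda_A\Lambda_O$.*

**PROOF.** *Construction.* Put $\epsilon'=\epsilon/10$, and choose an integer $r$ such that

$$e^{\bar w}\Big(\bar w+\sum_LW_L\Big)\Big/\sqrt r\le\epsilon'.\tag{11}$$

Let $\mathcal A$ be the finite set of probability vectors of length $r$ whose entries are multiples of $1/r$. Restricting $\gamma$ to $\mathcal A$ cannot decrease the value in (9). Since $\mathcal A$ is finite and $K$ is bounded, the minimax theorem gives a finitely supported distribution $\nu_L$ over distributions $\pi$ such that

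$$\mathbb E_{\pi\sim\nu_L}K(\alpha,\pi)\ge(1-\epsilon')\Lambda_L\qquad\forall\alpha\in\mathcal A.\tag{12}$$

Independently for each path $\omega$ and tier $L$, draw $\pi^L_\omega\sim\nu_L$. Then draw $u^{L,1}_\omega,\dots,u^{L,Q}_\omega$ independently from $\pi^L_\omega$, and set

$$\theta^k_\omega=-\ln m-\sum_L\ln\sigma(u^{L,k}_\omega).$$

Given $X$ and $Y$, define

$$U_L=\operatorname{conv}\{u^{L,k}:k\in X\},\qquad\Theta=\operatorname{conv}\{\theta^k:k\in Y\}.$$

If $k\in X\cap Y$, then the four plans with index $k$ have risk one, so $R^*\le1$. We show that the random vectors can be fixed so that every disjoint pair $X,Y$ has $R^*\ge(1-\epsilon/2)\Lambda$.

*Plans with few indices.* Give each agency a list of $r$ indices, with repetitions allowed, and let it average the corresponding vectors. Call the lists *separated* if no index in the list of $C$ occurs in another list.

Fix separated lists. The resulting risk is an average of $m$ independent, identically distributed variables in $[0,e^{\bar w}]$. Conditional on the three distributions $\pi^L_\omega$, the four factors on path $\omega$ are independent. Jensen's inequality bounds the conditional mean of $me^{\theta_\omega}$ below by

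$$\prod_L\exp\big(-\mathbb E_{u\sim\pi^L_\omega}\ln\sigma(u)\big).$$

Let $\alpha^L\in\mathcal A$ record the relative multiplicities in the list of agency $L$. By (12), the expected risk is at least

$$\prod_L\mathbb E_{\pi\sim\nu_L}K(\alpha^L,\pi)\ge(1-\epsilon')^3\Lambda.$$

By Hoeffding's inequality, the risk falls more than $\epsilon'$ below its mean with probability at most $\exp(-2m\epsilon'^2e^{-2\bar w})$. There are at most $Q^{4r}$ choices of lists. Take

$$Q=\lfloor e^{cm}\rfloor,\qquad c=\epsilon'^2e^{-2\bar w}/(4r).$$

A union bound gives a realization in which all separated lists have risk at least $(1-\epsilon')^3\Lambda-\epsilon'$. Fix this realization and make it public.

*Arbitrary plans.* Let $X$ and $Y$ be disjoint, and consider any joint plan. Following Maurey's sampling argument (Pisier 1981), draw $r$ indices independently from each agency's convex weights. The resulting lists are separated.

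On each path, the expected absolute change is at most $W_L/\sqrt r$ in $u^L_\omega$ and at most $\bar w/\sqrt r$ in $\theta_\omega$. Each partial derivative of that path's contribution is at most $e^{\bar w}/m$. By (11), the expected absolute change in risk is at most $\epsilon'$. Since $\Lambda\ge1$, it follows that

$$R^*\ge(1-\epsilon')^3\Lambda-2\epsilon'\ge(1-\epsilon/2)\Lambda.$$

*Reduction.* One party simulates agencies $M$, $A$, and $O$, and the other simulates $C$. After running the protocol, the first party sends its log-probabilities to a small constant precision, using $O(m)$ bits. The second party can then distinguish risk at most $(1-\epsilon)\Lambda$ from risk at least $(1-\epsilon/2)\Lambda$. This decides disjointness, so the protocol uses $\Omega(Q)-O(m)=2^{\Omega(m)}$ bits.

*Standard instances.* Fix the capability probabilities at a common value, and apply the construction to the remaining tiers. Use $m$ capabilities, one target, and one outcome. Give each of $A$, $O$, and $C$ budget one and a unit-cost resource for each index $k$. Its stock is one if $k$ belongs to the agency's set and zero otherwise.

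In tier $L\in\{A,O\}$, use intercept $b_L$ and coefficients $b_L-u^{L,k}_\omega$. For $C$, use intercept $\bar\theta=\max_{k,\omega}\theta^k_\omega$ and coefficients $\bar\theta-\theta^k_\omega$. The plans that exhaust the budgets are exactly the convex hulls above, and underspending cannot lower the risk. The same argument therefore applies. $\square$

**REMARK 2.** The exponential order is correct. With $2^{O(m)}$ bits, each probability agency can report which cells of a fine grid meet its polytope. Agency $C$ can then select cells that give ratio $1+\epsilon$.

**REMARK 3.** For standard instances, the two bounds match when $l_M=h_M$. The construction that includes $\Lambda_M$ requires a single deployment to act on several capabilities. Equation (1) permits this in the intent, vulnerability, and consequence factors, but not in the capability factor.

### 4.4. Coordination by Rescoring

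When no probability exceeds $1/2$, the ratio $\Lambda$ can also be guaranteed at equilibrium by changing the score that the agencies minimize. This is an instance of utility design (Paccagnan et al. 2020).

Let $\hat R$ be obtained from (2) by replacing each $\sigma(u)$ with $e^{\hat q_L(u)}$. Up to a constant, this replaces a probability $p$ in tier $L$ by

$$\big(p/(1-p)\big)^{w_L/W_L}.$$

It is the one-segment case of the inner linearization in Equation (59) of Lunday et al. (2010).

**COROLLARY 1.** *In a divided instance, every equilibrium for the score $\hat R$ has true risk at most*

$$R^*\exp\Big(\sum_L\Gamma_L\Big)\le\frac{R^*}{\prod_L(1-h_L)}.$$

*If all $h_L\le1/2$, the first bound equals $\Lambda R^*$.*

**PROOF.** The score $\hat R$ is convex and differentiable. Adding the four first-order conditions shows that an equilibrium minimizes it globally, which is Radner's argument. Since $\hat R\le R\le e^{\sum_L\Gamma_L}\hat R$, the first bound follows. The bracket on the right of (10) is at least $1-h$, which gives the second bound. The last statement follows from Proposition 4. $\square$

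## 5. Numerical Evaluation

Table 1 evaluates the formulas when the three tiers have common bounds. The second column compares with the optimum for pooled resources. The last two columns compare with $R^*$.

**Table 1. Worst-Case Risk Ratios**

| $[l,h]$ | Local minimum (Proposition 3) | Equilibrium (Proposition 1) | Threshold $\Lambda$ (Propositions 4–6) |
|---|---|---|---|
| $[10^{-4},\,0.1]$ | 5.98 | 2.97 | 1.20 |
| $[10^{-4},\,0.5]$ | $1.25\times10^5$ | 4,994 | 3.59 |
| $[0.5,\,0.9]$ | 4.63 | 1.66 | 1.14 |

In the second row, four agencies that each minimize the true risk can settle at almost 5,000 times the optimum. If they minimize $\hat R$ instead, every equilibrium is within a factor of 3.6.

## 6. Discussion and Recommendations

The worst-case cost of dividing a nested event tree among agencies is determined by the probability bounds alone. A correct model and a common objective do not keep this cost small. For probabilities at most $1/2$, a coordinator with no authority over resources can obtain a much stronger guarantee by asking the agencies to use the score $\hat R$. For general private polytopes, no protocol with subexponential communication improves that guarantee by a fixed factor.

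Three questions remain open:

1. For standard instances with a variable capability tier, we have only located the communication threshold between $\Lambda_A\Lambda_O$ and $\Lambda_M\Lambda_A\Lambda_O$.
2. When $l_L<1/2<h_L$, Equation (9) characterizes $\Lambda_L$, but we have no general closed form.
3. The constant $1/6$ in Proposition 2 has not been optimized, and the value of partial coordination for larger probabilities is unknown.
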